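\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{stassumption}{Standing Assumption}
\newtheorem{remark}{Remark}

\title{\bf Generalized Nash games with nonlinear uncertain constraints: Exact decomposition and rate-optimal robust equilibrium seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study monotone generalized Nash equilibrium problems whose coupling constraints must hold for all local and global disturbances in given compact convex sets. The constraints are smooth, convex in the decisions and concave in the disturbances, and the global disturbance may act on every agent's term. We show that they split exactly into local robust constraints linked by affine budgets. We then give a fully-distributed algorithm that uses only gradients and projections and converges to a worst-case variational equilibrium. After $k$ communication rounds and $O(k)$ local operations, the worst-case constraint violation and the strong (Stampacchia) gap are $O(1/k)$, and they are $o(1/k)$ on every fixed game. No bound on the multipliers has to be known. A lower bound for zero-respecting schemes shows that the order $1/k$ is optimal. On path graphs, a tuned version of the algorithm is also optimal in the number of agents.
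\end{abstract}

\section{Introduction}
Generalized Nash equilibrium problems (GNEPs) describe selfish agents who draw on common resources \cite{FK}. When consumption and capacity are uncertain, one may ask for an equilibrium that is feasible for every disturbance in a prescribed set. The agents then share infinitely many constraints, and no agent alone can tell which of them is binding.

Distributed methods for this problem have relied on linear constraints and polytopes. The schemes in \cite{CMHY,XCQ} replace local convex uncertainty sets by polytopes and reach approximate equilibria. Fochesato, Fabiani and Lygeros \cite{FFL} treat polytopic uncertainty in the local coefficients and in the right-hand side. They dualize the worst case and prove that a relaxed-inertial forward-backward-forward scheme converges in merely monotone games \cite[Th.~1--2]{FFL}. They give no rate, and they note that the linear and polyhedral structure is a limitation. The recent work \cite{PCBJ} on robust Wardrop equilibria keeps that structure and assumes strong monotonicity.

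Nonlinear uncertain constraints have mostly been studied in centralized optimization; see \cite{ACC} for a network version. For convex-concave constraints, Postek and Shtern \cite{PS} obtain complexity $O(1/\varepsilon^2)$, and $O(1/\varepsilon)$ in the biaffine case. Yao, Lin and Yang \cite{YLY} reach $O(1/\varepsilon)$ in the general smooth case. Thilakasiri and Boob \cite{TB} treat variational inequalities with semi-infinite constraints. These guarantees concern averaged iterates. For a variational inequality, the usual averaging argument bounds the weak gap, and a weak gap of order $1/k$ only ensures a strong gap of order $1/\sqrt k$ (Remark~\ref{rem:gap}). Optimal methods for strong criteria \cite{YR,CL} need a Lipschitz monotone operator. Here the optimality conditions are not monotone in the natural variables, and they are not Lipschitz in the variables of \cite{PS} that make them monotone.

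We overcome this obstacle in the distributed setting of \cite{FFL}. Our contributions are the following:
\begin{enumerate}
\item We decompose nonlinear robust coupling constraints exactly. The uncertainty sets are arbitrary compact convex sets, and the global disturbance may enter every agent's term (\S\ref{sec:game}).
\item We give a fully-distributed first-order algorithm that converges to a worst-case variational equilibrium. Its strong gap and worst-case violation are at most $C/k$, with no logarithmic factor, and are $o(1/k)$ asymptotically (\S\ref{sec:alg}). To our knowledge, this rate for the strong gap is new even for centralized methods.
\item We exhibit games on which this order cannot be improved by zero-respecting schemes. On a path with $N$ agents the round complexity is $\Theta(N^2/\varepsilon)$ (\S\ref{sec:ex}).
\end{enumerate}
We borrow the perspective variables from \cite{PS}, the separate update of the disturbance and its multiplier-weighted potential from \cite{YLY}, the relative-error proximal step from \cite{SS}, and recursive regularization from \cite{AZ,CL}. The main new ingredient is a schedule that makes these compatible at no loss in rate: the agents' steps shrink geometrically while the steps on the disturbance grow.

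All proofs are deferred to the Appendix.

\subsection{Preliminaries}
\subsubsection{Notation}
Norms are Euclidean, $\col(\cdot)$ stacks vectors, and $[t]_+=\max\{t,0\}$. For a closed convex set $C$, $\proj_C$ is the projection and $N_C$ the normal cone. We write $(1,\xi)$ for $\col(1,\xi)$.

\subsubsection{Operator theory}\label{sec:op}
We use the following facts about a maximally monotone operator $\mc T$ on a Euclidean space \cite{BC}. It stays maximally monotone when an everywhere defined, continuous, monotone map is added. It has a zero if its domain is bounded. For $\alpha>0$ and any $u$, the operator $\mc T+\alpha(\mathrm{Id}-u)$ has a unique zero $z$, and
\begin{equation}\label{eq:firm}
\|z-z^\star\|^2+\|z-u\|^2\le\|u-z^\star\|^2\quad\text{for every zero $z^\star$ of $\mc T$.}
\end{equation}
Also, the saddle subdifferential of a finite, continuous, convex-concave function on a product of nonempty closed convex sets is maximally monotone \cite{Rock}.

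\subsubsection{Graph theory}
For a connected undirected graph with arbitrarily oriented edges, $B_0$ is the node-edge incidence matrix and $L=B_0B_0^\top$ is the Laplacian. We denote by $\gamma$ the smallest positive eigenvalue of $L$, and by $\kappa^2$ an upper bound on $\|L\|$, such as twice the maximum degree. Every vector $t$ with zero sum equals $B_0y$ for some $y$ with $\|y\|\le\|t\|/\sqrt\gamma$.

\section{Generalized Nash equilibrium problems with nonlinear uncertain coupling constraints}\label{sec:game}
We first describe the game and the accuracy criterion, and then split the coupling constraints among the agents.

\subsection{Mathematical setup}
Agent $i\in\mc I=\{1,\dots,N\}$, $N\ge2$, chooses $x_i\in\Omega_i$ and pays $J_i(x_i,x_{-i})$. Let $\Omega=\prod_i\Omega_i$, and let $F(x)=\col((\nabla_{x_i}J_i(x))_{i\in\mc I})$ be the pseudo-gradient.

\begin{stassumption}
Each $\Omega_i$ is nonempty, compact and convex, and each $J_i$ is convex and $\mc C^1$ in $x_i$. The map $F$ is monotone and $\ell_F$-Lipschitz.\hfill$\square$
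\end{stassumption}

There are local disturbances $\delta_i\in\Delta_i\subset\R^{p_i}$ and a global disturbance $\delta\in\Delta\subset\R^p$. The agents share the $m$ robust constraints
\begin{equation}\label{eq:phi}
\varphi_j(x):=\max_{\delta_1\in\Delta_1,\dots,\delta_N\in\Delta_N,\ \delta\in\Delta}\ \sum_{i\in\mc I}g_{ij}(x_i,\delta_i,\delta)\le0,\qquad j=1,\dots,m.
\end{equation}
We call a maximizer in \eqref{eq:phi} a \emph{worst-case scenario}. Put $\Xi_i=\Delta_i\times\Delta$ and $\mc X=\{x\in\Omega\mid\varphi_j(x)\le0\ \forall j\}$.

\begin{stassumption}
Each $\Xi_i$ is nonempty, compact and convex and, after rescaling, lies in the unit ball. Each $g_{ij}$ is $\mc C^1$ near $\Omega_i\times\Xi_i$. On that set it is convex in $x_i$ and concave in $\xi=(\delta_i,\delta)$, and $|g_{ij}|$, $\|\nabla g_{ij}\|$ and the Lipschitz constant of $\nabla g_{ij}$ are at most $\ell_g$.\hfill$\square$
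\end{stassumption}

\begin{stassumption}
There are $x^{\rm s}\in\Omega$ and $\sigma>0$ with $\varphi_j(x^{\rm s})\le-\sigma$ for all $j$.\hfill$\square$
\end{stassumption}

The model of \cite{FFL} is the case in which all sets are polytopes and each constraint has terms $(a_i^0+P_i\delta_i)^\top x_i-(b^0+q^\top\delta)/N$. We write
\[
D=\operatorname{diam}\Omega,\qquad \bar F=\max_{\Omega}\|F\|,\qquad \Lambda^\star=\bar FD/\sigma .
\]

\begin{definition}
For $x\in\Omega$ let
\[
\gap(x)=\max_{x'\in\mc X}\ip{F(x)}{x-x'},\qquad \err(x)=\max\{0,\gap(x),\varphi_1(x),\dots,\varphi_m(x)\}.
\]
A point with $\err(x)=0$ is a worst-case variational generalized Nash equilibrium (v-GNE).\hfill$\square$
\end{definition}

If $\err(x)\le\varepsilon$, no disturbance violates a constraint by more than $\varepsilon$. By convexity, no agent gains more than $\varepsilon$ from a robustly feasible deviation. On $\Omega$, the function $\err$ is at most $\bar FD+N\ell_g$ and is Lipschitz with constant $\ell_FD+\bar F+\sqrt N\ell_g$.

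\begin{remark}\label{rem:gap}
The weak gap $\max_{x'\in\mc X}\ip{F(x')}{x-x'}$ never exceeds $\gap(x)$ and can be quadratically smaller. For $F(x)=x$ on $\mc X=[-1,1]$, the two gaps are $x^2/4$ and $|x|+x^2$.\hfill$\square$
\end{remark}

\subsection{Extended game reformulation}
\begin{stassumption}
The agents communicate over a connected undirected graph $(\mc I,\mc E)$.\hfill$\square$
\end{stassumption}

A split of each resource into constant shares is conservative in general, because different agents fear different values of $\delta$. We therefore let the shares be affine in $\delta$. Each edge $e$ carries, for each constraint $j$, a vector $y_{ej}\in\R^{1+p}$. Throughout, $a=(i,j)$ denotes an agent-constraint pair. Define the linear map $B$, with blocks $(By)_a\in\R^{1+p_i+p}$, by the identity
\[
\ip{(By)_a}{(1,\delta_i,\delta)}=\sum_{e\in\mc E}[B_0]_{ie}\ip{y_{ej}}{(1,\delta)}\qquad\forall(\delta_i,\delta)\in\R^{p_i+p}.
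\]
This is the \emph{budget} of agent $i$ for constraint $j$. The budgets sum to zero over $i$, and $\|B\|\le\kappa$. The \emph{extended game} has one more player, who chooses $y$ at no cost, and the shared constraints
\[
H_a(x,y):=\max_{\xi\in\Xi_i}\big[g_a(x_i,\xi)-\ip{(By)_a}{(1,\xi)}\big]\le0\qquad\text{for all }a.
\]
Each of them involves a single agent and its incident edges. The next result is an explicit form of the Fenchel duality behind nonlinear robust counterparts \cite{BHV}.

\begin{theorem}\label{th:ref}
Let $x\in\Omega$ and $Y=\ell_g\sqrt{5Nm/\gamma}$.
\begin{enumerate}
\item[(i)] $\varphi_j(x)\le\sum_iH_{ij}(x,y)$ for all $y$ and $j$.
\item[(ii)] Fix any worst-case scenario for each $j$. There is $y(x)$ with $\|y(x)\|\le Y$ and $H_{ij}(x,y(x))=\varphi_j(x)/N$ for all $i,j$. Each of these maxima is attained at the part $(\delta_i,\delta)$ of the $j$-th scenario.
\end{enumerate}
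Hence $x^\star$ is a v-GNE of the uncertain game if and only if $(x^\star,y^\star)$ is a v-GNE of the extended game for some $y^\star$.\hfill$\square$
\end{theorem}

\begin{remark}
Such equivalences should be restricted to variational equilibria. For arbitrary equilibria, the ``if'' part of \cite[Th.~1]{FFL} fails. Take $x_i\in[0,1]$, $J_1=-x_1$, $J_2=x_2$, and $\sum_{i=1}^2(1+\delta_i)x_i\le1$ for $|\delta_i|\le1$. In the extended game of \cite{FFL}, agent 2 may play $x_2=0$ with dual vector $(1/2,1/2)$, which uses the whole resource and forces $x_1=0$. In the uncertain game agent 1 would move to $1/2$. The variational equilibria sought in \cite{FFL} are not affected.\hfill$\square$
\end{remark}

\section{Distributed v-GNE seeking algorithm}\label{sec:alg}
As in \cite{FFL}, each agent observes the decisions that enter its own cost. In a \emph{round}, every agent sends one message to each neighbor. An \emph{oracle call} of agent $i$ is an evaluation of $\nabla_{x_i}J_i$, an evaluation of some $g_{ij}$ and its gradient, or a projection onto $\Omega_i$ or $\Xi_i$. The agents know $N$, $m$, $\ell_F$, $\ell_g$ and $\kappa$.

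\subsection{A monotone operator approach to v-GNE}
Fix a cap $\Lambda>0$ on the multipliers. We merge each multiplier with its disturbance into a point $w_a=\lambda_a(1,\xi_a)$ of the compact convex set $\mc W_a=\{\lambda(1,\xi)\mid 0\le\lambda\le\Lambda,\ \xi\in\Xi_i\}$. When $\lambda_a=0$, any $\xi_a\in\Xi_i$ may be used. Let $\mc Z$ be the set of $z=(x,y,w)$ with $x\in\Omega$ and all $w_a\in\mc W_a$, and put
\[
\mc L(x,y,w)=\sum_a\lambda_ag_a(x_i,\xi_a)-\ip{By}{w}.
\]
Define $\mc T(z)=\emptyset$ for $z\notin\mc Z$. For $z\in\mc Z$, let $v\in\mc T(z)$ mean that
\begin{equation}\label{eq:T}
\ip{F(x)}{x-x'}+\mc L(x,y,w')-\mc L(x',y',w)\le\ip{v}{z-z'}\qquad\forall z'\in\mc Z .
\end{equation}
Thus $\|v\|$ is a residual in the Karush-Kuhn-Tucker (KKT) conditions of the extended game with capped multipliers. Fix $x_0\in\Omega$ and $\xi_{0,a}\in\Xi_i$, and let
\[
z_0=(x_0,0,0),\qquad R_0=D+Y+\sqrt{2N}\Lambda^\star .
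\]

\begin{proposition}\label{pr:T}
For every $\Lambda>0$:
\begin{enumerate}
\item[(i)] $\mc T$ is maximally monotone and has a zero $z^\star$ with $\|z^\star-z_0\|\le R_0$.
\item[(ii)] Let $v\in\mc T(z)$ and $K=\|z-z_0\|+D+Y$. Then $\gap(x)\le K\|v\|$. If all $\lambda_a<\Lambda$, then $\varphi_j(x)\le\sqrt{2N}\|v\|$. If $\Lambda\ge2\Lambda^\star$, then $\varphi_j(x)\le2(K/\Lambda+\sqrt{2Nm})\|v\|$.\hfill$\square$
\end{enumerate}
\end{proposition}

The curvature of $\mc L$ in $w_a$ can be of order $1/\lambda_a$, so the step-size theory for Lipschitz operators does not apply to $\mc T$. We use $\mc T$ in the analysis, and the algorithm updates $\lambda_a$ and $\xi_a$ separately.

\subsection{Distributed anchored extragradient scheme}
The basic step addresses the operator $\mc T+\mu(\mathrm{Id}-c)$, for a weight $\mu\in[0,1]$ and an anchor $c=(c^x,c^y,c^w)$. To regularize $w$ without projecting onto $\mc W_a$, we introduce an unconstrained copy $\omega$ of $w$. Let $\mc U$ be the set of $u=(x,y,\omega)$ with $x\in\Omega$, and let $q=(u,\lambda)$ range over $\mc Q=\mc U\times[0,\Lambda]^{Nm}$. Define
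\begin{align*}
M(u)&=\big(F(x)+\mu(x-c^x),\ \mu(y-c^y),\ \mu\omega\big),\\
h_a(u,\xi_a)&=g_a(x_i,\xi_a)-\ip{(By)_a+\mu(\omega_a-c_a^w)}{(1,\xi_a)},\\
\mc A_\xi(q)&=\Big(M(u)+\sum_a\lambda_a\nabla_uh_a(u,\xi_a),\ -\col\big((h_a(u,\xi_a))_a\big)\Big),
\end{align*}
and the constants $\ell_1=\sqrt m\,\ell_g+\kappa+1$ and $\ell=\ell_F+m\Lambda\ell_g+3\ell_1$.

\medskip\noindent\textbf{Algorithm 1:} $\mathrm{Step}(\tau,\theta,\mu,c)$, mapping $(q,\xi)$ to $(q^+,\xi^+)$.
\begin{enumerate}
\item[(\texttt{S1})] \emph{Scenario prediction.} For each $a$, find $\hat\xi_a\in\Xi_i$ with
\begin{equation}\label{eq:rel}
\dist\big(\nabla_\xi h_a(u,\hat\xi_a)-\theta(\hat\xi_a-\xi_a),\,N_{\Xi_i}(\hat\xi_a)\big)\le\tfrac\theta2\|\hat\xi_a-\xi_a\|.
\end{equation}
\item[(\texttt{S2})] \emph{Extragradient step} \cite{Kor}. Set $\hat q=\proj_{\mc Q}(q-\tau\mc A_{\hat\xi}(q))$ and $q^+=\proj_{\mc Q}(q-\tau\mc A_{\hat\xi}(\hat q))$.
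\item[(\texttt{S3})] \emph{Scenario correction.} For each $a$, set $\xi_a^+=\proj_{\Xi_i}\big(\xi_a+\theta^{-1}\nabla_\xi h_a(\hat u,\hat\xi_a)\big)$.
\end{enumerate}

Both ends of an edge store its variables. Steps (\texttt{S1}) and (\texttt{S3}) are then local. Step (\texttt{S2}) takes two rounds, in which neighbors exchange their multipliers and their copies of $\delta$. We always implement (\texttt{S1}) by the deterministic routine in the proof of the next lemma.

\begin{lemma}\label{le:inner}
With $Q=1+\ell_g/\theta$, a point satisfying \eqref{eq:rel} is found in $O(\sqrt Q\log(2Q))$ oracle calls.\hfill$\square$
\end{lemma}

Write $\hat w_a=\hat\lambda_a(1,\hat\xi_a)$ and $\hat z=(\hat x,\hat y,\hat w)$. For $z'\in\mc Z$ with $w_a'=\lambda_a'(1,\xi_a')$, consider the potential
\[
V(z')=\|u-z'\|^2+\|\lambda-\lambda'\|^2+\tau\theta\sum_a\lambda_a'\|\xi_a-\xi_a'\|^2,
\]
and let $V^+(z')$ be its value at $(q^+,\xi^+)$.

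\begin{lemma}\label{le:step}
Let $\tau\ell\le1/2$ and $4\tau\Lambda\ell_1^2\le\theta$. Whenever $v\in\mc T(z')$,
\begin{multline}\label{eq:step}
2\tau\mu\|\hat u-z'\|^2+2\tau\ip{v+\mu(z'-c)}{\hat z-z'}\\
+\tfrac14\|\hat q-q\|^2+\tfrac{\tau\theta}2\sum_a\lambda_a'\|\hat\xi_a-\xi_a\|^2\le V(z')-V^+(z').
\end{multline}
\hfill$\square$
\end{lemma}

Near a vanishing multiplier, the last term of $V$ is linear in the distance between $w$ and $w'$, whereas recursive regularization calls for a quadratic bound. We compensate by dividing both $\tau$ and $\theta$ by $4$ at each stage. This preserves the conditions of Lemma~\ref{le:step} and divides the linear term by $16$. By Lemma~\ref{le:inner}, it only about doubles the cost of (\texttt{S1}). Below, $\omega_a=(\omega_a^0,\omega_a^1)$ with $\omega_a^0\in\R$.

\medskip\noindent\textbf{Algorithm 2:} $\mathrm{Run}(S,\Lambda,\theta)$, with $\tau=\min\{1/(2\ell),\,\theta/(4\Lambda\ell_1^2)\}$.
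\begin{enumerate}
\item \emph{Plain phase.} Start from $u=z_0$, $\lambda=0$, $\xi=\xi_0$, and apply $\mathrm{Step}(\tau,\theta,0,0)$ $12^S$ times. From the final state form $\bar u_0=(x,y,(\lambda_a(1,\xi_a))_a)$. Set $\mu_0=0$ and $c_0=0$.
\item \emph{Anchored phase.} For $s=1,\dots,S$:
\begin{enumerate}
\item Set $\tau_s=4^{-s}\tau$, $\theta_s=4^{-s}\theta$, $\mu_s=12^{s-S}$ and $T_s=\lceil512/(\tau_s\mu_s)\rceil$. Define $c_s$ by $\mu_sc_s=\mu_{s-1}c_{s-1}+(\mu_s-\mu_{s-1})\bar u_{s-1}$.
\item Set $u=\bar u_{s-1}$ and $\lambda_a=\proj_{[0,\Lambda]}(\omega_a^0)$. Set $\xi_a=\proj_{\Xi_i}(\omega_a^1/\lambda_a)$ if $\lambda_a>0$, and $\xi_a=\xi_{0,a}$ otherwise.
\item Apply $\mathrm{Step}(\tau_s,\theta_s,\mu_s,c_s)$ $T_s$ times. Let $\bar u_s$ be the average of the $T_s$ points $\hat u$.
\end{enumerate}
\item Return $\bar u_S$.
\end{enumerate}

A run ends close to a point with small KKT residual.

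\begin{proposition}\label{pr:run}
Let $\Lambda,\theta>0$, $S\ge1$, $\rho=\theta\sqrt{Nm}$ and $R=4(R_0+\rho)$.
\begin{enumerate}
\item[(i)] The run takes between $12^S$ and $O(12^S/\tau)$ rounds, and $O(m\,12^S\tau^{-1}\sqrt Q\log(2Q))$ oracle calls per agent. The implied constants are absolute.
\item[(ii)] There are $z$, $v\in\mc T(z)$ and $\zeta_S\le48R$ such that
\[
\|\bar u_S-z\|+\|v\|\le12^{-S}\zeta_S,\qquad \max\{\|\bar u_S-z_0\|,\|z-z_0\|\}\le3R .
\]
\item[(iii)] If $\Lambda$ and $\theta$ are fixed and $S\to\infty$, then $\zeta_S\to0$ and the outputs converge to a zero of $\mc T$.\hfill$\square$
\end{enumerate}
\end{proposition}

Since $R$ does not depend on $\Lambda$, an adequate cap can be found by doubling.

\medskip\noindent\textbf{Algorithm 3.} Set $S=\Lambda=1$, report $x_0$, and repeat the following. Execute $\mathrm{Run}(S,\Lambda,1)$. If its output has $\omega_a^0>\Lambda/2$ for some $a$, double $\Lambda$. Otherwise report the $x$-block of the output and increase $S$ by one. The test is made known to all agents by relaying one bit for $N-1$ rounds.

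\medskip
We can now state the main result.

\begin{theorem}\label{th:main}
Let $\bar x_k$ be the latest strategy reported by Algorithm 3 after $k$ rounds. There is a constant $C$, depending only on $N,m,\ell_F,\ell_g,D,\bar F,\sigma,\kappa,\gamma$, such that:
\begin{enumerate}
\item[(i)] $\bar x_k$ converges to a worst-case v-GNE;
\item[(ii)] $\err(\bar x_k)\le C/k$ for all $k\ge1$, and $k\err(\bar x_k)\to0$;
\item[(iii)] each agent makes at most $Ck$ oracle calls in the first $k$ rounds.\hfill$\square$
\end{enumerate}
\end{theorem}

Part (i) extends the conclusion of \cite[Th.~2]{FFL} to the constraints \eqref{eq:phi}. Parts (ii) and (iii) give accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds and oracle calls, whatever the dimension or shape of the uncertainty sets. When the constants are known, a single tuned run makes the dependence on the network explicit.

\begin{corollary}\label{co:graph}
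Suppose that $\gamma$ is known, and that $m$, $\ell_F$, $\ell_g$, $D^2/N$, $\bar F^2/N$, $N/\sigma$ and all degrees are at most a known constant $\bar c$. Then a point with $\err\le\varepsilon$ is computed in $O(1+N/(\sqrt\gamma\,\varepsilon))$ rounds and oracle calls per agent. The implied constant depends only on $\bar c$.\hfill$\square$
\end{corollary}

\section{Illustrative example: a matching lower bound}\label{sec:ex}
One uncertain constraint already forces these rates, even when the costs are linear and decoupled. We follow the chain-splitting technique of \cite{SBBLM}, used for affine coupling constraints in \cite{Yar}. Here the chain is carried by the global disturbance.

Let $\mc I_1,\mc I_2\subset\mc I$ be disjoint sets of $\nu$ agents each, at graph distance $\eta$. Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. Let $A\in\R^{d\times d}$ have columns $e_1-e_2,\dots,e_{d-1}-e_d,e_d$, and let $b=e_1/\sqrt d$. For $i\in\mc I_1$, let $A_i$ be $A$ with its even columns set to zero, and $b_i=b$. For $i\in\mc I_2$, let $A_i$ be $A$ with its odd columns set to zero, and $b_i=0$. For the other agents, $A_i=0$ and $b_i=0$.

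There are no local disturbances, and $\Delta$ is the unit ball of $\R^d$. Agent $i$ chooses $x_i=(t_i,s_i)\in[0,2]\times\Delta$, and
\begin{equation}\label{eq:hard}
J_i(x)=t_i,\qquad g_i(x_i,\delta)=\ip{\delta}{A_is_i-b_i}-t_i .
\end{equation}
For every $d$, the standing assumptions hold with $m=1$, $\ell_F=0$, $\ell_g=5$, $D^2=8N$, $\bar F^2=N$ and $\sigma=N$. A Slater point is given by $t_i=2$, $s_i=0$.

Call a scheme \emph{zero-respecting} if an agent uses a vector of $\R^d$ with nonzero $l$-th coordinate only after a gradient or a neighbor's message has shown it such a vector. This allows arbitrary linear combinations and projections onto $\Delta$. It covers Algorithms 1--3 started at the origin.

\begin{theorem}\label{th:low}
Let $0<\varepsilon\le\nu/12$ and $d=\lceil\nu/(2\varepsilon)\rceil-1$. To reach $\err\le\varepsilon$ in the game \eqref{eq:hard}, every zero-respecting scheme needs at least $\eta\nu/(4\varepsilon)$ rounds, and at least $\nu/(4\varepsilon)$ constraint evaluations in total.\hfill$\square$
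\end{theorem}

Taking $\nu=1$ shows that the uniform order $1/k$ is optimal in this class on every graph. This is consistent with the $o(1/k)$ statement, because the hard game depends on $\varepsilon$. On a path with $N\ge3$, take $\nu=\lfloor N/3\rfloor$ agents at each end, so that $\eta\ge N/3$. Since $\gamma\ge4/N^2$ there, Corollary~\ref{co:graph} with $\bar c=8$ and Theorem~\ref{th:low} give round complexity $\Theta(N^2/\varepsilon)$ for $\varepsilon\le\nu/12$.

\section{Conclusion}
Worst-case variational equilibria of monotone games can be computed over a network without linear constraints or polyhedral uncertainty. Smooth convex-concave constraints suffice for convergence and for the optimal order $1/k$ in the strong gap and the worst-case violation. The method retains the full-decision information of \cite{FFL}, and exact feasibility is guaranteed only in the limit. The numerical constants in its schedule have not been optimized.

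\appendix
\section{Appendix}
\subsection{Proofs of \S\ref{sec:game}}

\noindent\textit{Proof of Theorem~\ref{th:ref}:}
For (i), evaluate the maximands defining $H_{1j},\dots,H_{Nj}$ at a worst-case scenario and add them. The budgets cancel.

For (ii), fix $j$ and its scenario $(\bar\delta_1,\dots,\bar\delta_N,\bar\delta)$. Let $\pi_i=\nabla_\delta g_{ij}(x_i,\bar\delta_i,\bar\delta)$, and put
\[
t_i(\delta)=g_{ij}(x_i,\bar\delta_i,\bar\delta)+\ip{\pi_i}{\delta-\bar\delta},\qquad \bar t=\frac1N\sum_it_i .
\]
Concavity and first-order optimality in $\delta_i$ give $g_{ij}(x_i,\delta_i,\delta)\le t_i(\delta)$ on $\Xi_i$. First-order optimality in $\delta$ gives $\bar t(\delta)\le\varphi_j(x)/N$ on $\Delta$. Hence $g_{ij}-(t_i-\bar t)\le\varphi_j(x)/N$ on $\Xi_i$, with equality at $(\bar\delta_i,\bar\delta)$.

The coefficient vector of the affine function $t_i$ has squared norm at most $(2\ell_g)^2+\ell_g^2$. Subtracting the mean does not increase the sum of these squared norms. The functions $t_i-\bar t$ sum to zero, so they are the budgets of edge variables with total squared norm at most $5N\ell_g^2/\gamma$. Collecting all $j$ gives $y(x)$.

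By (i) and (ii), $\mc X$ is the projection of the extended feasible set onto the $x$-space. The extended pseudo-gradient is $(F(x),0)$, so the two variational inequalities have the same solutions $x^\star$.\hfill$\blacksquare$

\subsection{Proofs of \S\ref{sec:alg}}

\noindent\textit{Proof of Proposition~\ref{pr:T}:}
(i) The map $w_a\mapsto\lambda_ag_a(x_i,\xi_a)$ is the perspective of a concave function, hence concave. As $g_a$ is bounded, $\mc L$ is continuous on $\mc Z$, including where some $\lambda_a=0$. It is convex in $(x,y)$. By \eqref{eq:T}, $\mc T$ is the saddle subdifferential of $\mc L$ on $\mc Z$ plus $(F,0,0)$. It is maximally monotone by \S\ref{sec:op}.

Apply the same construction, without $y$, to the centralized Lagrangian $\sum_j\lambda_j\sum_ig_{ij}$, with one multiplier $\lambda_j\in[0,\Lambda]$ and one full scenario for each $j$. The resulting operator is maximally monotone with bounded domain, so it has a zero. Denote by $x^\star$ and $\lambda_j^\star$ its strategy and multipliers, and by $\xi^\star_{ij}$ agent $i$'s part of its $j$-th scenario. This scenario is a worst case for $x^\star$ if $\lambda_j^\star>0$, and can be chosen to be one otherwise. Moreover, $\lambda_j^\star$ maximizes $\lambda\varphi_j(x^\star)$ on $[0,\Lambda]$. Testing the centralized version of \eqref{eq:T} with zero multipliers gives
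\begin{equation}\label{eq:mult}
\ip{F(x^\star)}{x^\star-x}\le\sum_j\lambda_j^\star\varphi_j(x)\qquad\forall x\in\Omega .
\end{equation}
At $x=x^{\rm s}$ this yields $\sum_j\lambda_j^\star\le\Lambda^\star$.

Put $w_{ij}^\star=\lambda_j^\star(1,\xi_{ij}^\star)$, and let $y^\star=y(x^\star)$ be built from these scenarios. Since the budgets cancel, $B^\top w^\star=0$. Thus $(x^\star,y^\star)$ minimizes $\ip{F(x^\star)}{x}+\mc L(x,y,w^\star)$, as in the centralized problem. By Theorem~\ref{th:ref}(ii), $w^\star$ maximizes $\mc L(x^\star,y^\star,\cdot)$. So $z^\star=(x^\star,y^\star,w^\star)$ is a zero of $\mc T$. The bound follows from $\|y^\star\|\le Y$ and $\|w^\star\|\le\sqrt{2N}\Lambda^\star$.

(ii) For $x'\in\mc X$, Theorem~\ref{th:ref} gives $\mc L(x',y(x'),w)\le0$. Using $z'=(x',y(x'),0)$ in \eqref{eq:T} proves the bound on the gap.

Suppose $\lambda_a<\Lambda$, and let $\xi\in\Xi_i$. Obtain $z'$ from $z$ by adding $t(1,\xi)$ to $w_a$, with $0<t\le\Lambda-\lambda_a$. Then $z'\in\mc Z$, and concavity of $g_a$ gives
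\[
\mc L(x,y,w')-\mc L(x,y,w)\ge t\big[g_a(x_i,\xi)-\ip{(By)_a}{(1,\xi)}\big].
\]
By \eqref{eq:T}, $H_a(x,y)\le\sqrt2\|v_a^w\|$, where $v_a^w$ is the $w_a$-block of $v$. Sum over $i$ and use Theorem~\ref{th:ref}(i).

Finally, let $\Lambda\ge2\Lambda^\star$ and $P=\sum_j[\varphi_j(x)]_+$. The previous bound applied to $z^\star$ shows $x^\star\in\mc X$. Build $w'$ from worst-case scenarios for $x$, with $\lambda_{ij}'=\Lambda$ if $\varphi_j(x)>0$ and $\lambda'_{ij}=0$ otherwise. Then $\mc L(x,y,w')=\Lambda P$, and \eqref{eq:T} at $z'=(x^\star,y^\star,w')$ gives
\[
\ip{F(x)}{x-x^\star}+\Lambda P\le(K+\Lambda\sqrt{2Nm})\|v\| .
\]
By monotonicity and \eqref{eq:mult}, the first term is at least $-\Lambda^\star P\ge-\Lambda P/2$.\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{le:inner}:}
On $\Xi_i$, the function $f=-h_a(u,\cdot)+\frac\theta2\|\cdot-\xi_a\|^2$ is $\theta$-strongly convex and has $Q\theta$-Lipschitz gradient. Let $\xi^\circ$ be its minimizer and $r=\|\xi_a-\xi^\circ\|$. The accelerated method of \cite{AT}, in the form of \cite[Alg.~1]{Tseng}, uses one projection and one gradient at a feasible point per step. Its iterates satisfy
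\[
f(\chi_t)-f(\xi^\circ)\le2Q\theta\|\chi_0-\xi^\circ\|^2/t^2 .
\]
So $\lceil4\sqrt Q\rceil$ steps halve the distance to $\xi^\circ$. Starting from $\xi_a$, perform $J=\lceil\log_2(24Q)\rceil$ such blocks, restarting after each. The result $\chi$ satisfies $\|\chi-\xi^\circ\|\le2^{-J}r$.

Put $\hat\xi_a=\proj_{\Xi_i}(\chi-\nabla f(\chi)/(Q\theta))$. This map fixes $\xi^\circ$ and is $2$-Lipschitz, so $\|\hat\xi_a-\xi^\circ\|\le2^{1-J}r$. In particular $\|\hat\xi_a-\xi_a\|\ge r/2$. Since $Q\theta(\chi-\hat\xi_a)-\nabla f(\chi)\in N_{\Xi_i}(\hat\xi_a)$, the left side of \eqref{eq:rel} is at most $2Q\theta\|\chi-\hat\xi_a\|\le6Q\theta2^{-J}r\le\theta r/4$.\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Lemma~\ref{le:step}:}
We estimate the extragradient step and the scenario steps, and then compare their sum with $\mc T$.

\emph{Extragradient step.} The map $M$ is $(\ell_F+1)$-Lipschitz and $\mu$-strongly monotone. The map $u\mapsto\sum_a\lambda_a\nabla_uh_a$ is $m\Lambda\ell_g$-Lipschitz. The Jacobian of $u\mapsto(h_a)_a$ has norm at most $\sqrt2\ell_1$. Hence $\mc A_{\hat\xi}$ is $\ell$-Lipschitz on $\mc Q$. Let $q'=(z',\lambda')\in\mc Q$. Test the projection defining $q^+$ with $q'$ and the one defining $\hat q$ with $q^+$, and add:
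\begin{align*}
2\tau\ip{\mc A_{\hat\xi}(\hat q)}{\hat q-q'}
&\le\|q-q'\|^2-\|q^+-q'\|^2-\|\hat q-q\|^2-\|q^+-\hat q\|^2\\
&\qquad+2\tau\ell\|\hat q-q\|\|q^+-\hat q\|\\
&\le\|q-q'\|^2-\|q^+-q'\|^2-\tfrac34\|\hat q-q\|^2 .
\end{align*}
As $h_a$ is convex in $u$, it follows that
\begin{multline}\label{eq:eg}
2\tau\Big[\ip{M(\hat u)}{\hat u-z'}+\sum_a\lambda_a'h_a(\hat u,\hat\xi_a)-\sum_a\hat\lambda_ah_a(z',\hat\xi_a)\Big]\\
\le\|q-q'\|^2-\|q^+-q'\|^2-\tfrac34\|\hat q-q\|^2 .
\end{multline}

\emph{Scenario steps.} Let $\pi_a=\nabla_\xi h_a(\hat u,\hat\xi_a)$ and $G_a=\pi_a-\nabla_\xi h_a(u,\hat\xi_a)$. Then $\sum_a\|G_a\|^2\le\ell_1^2\|\hat u-u\|^2$. By \eqref{eq:rel},
\begin{equation}\label{eq:d}
\pi_a=\theta(\hat\xi_a-\xi_a)+n_a+d_a,\qquad n_a\in N_{\Xi_i}(\hat\xi_a),\qquad\|d_a\|\le\tfrac\theta2\|\hat\xi_a-\xi_a\|+\|G_a\| .
\end{equation}
Step (\texttt{S3}) and \eqref{eq:d} give, respectively,
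\begin{align*}
\ip{\pi_a}{\xi_a'-\xi_a^+}&\le\tfrac\theta2\big(\|\xi_a-\xi_a'\|^2-\|\xi_a^+-\xi_a'\|^2-\|\xi_a^+-\xi_a\|^2\big),\\
\ip{\pi_a}{\xi_a^+-\hat\xi_a}&\le\tfrac\theta2\big(\|\xi_a^+-\xi_a\|^2-\|\hat\xi_a-\xi_a\|^2\big)+\tfrac1{2\theta}\|d_a\|^2 .
\end{align*}
The second line uses $\ip{d_a}{\xi_a^+-\hat\xi_a}\le\frac\theta2\|\xi_a^+-\hat\xi_a\|^2+\frac1{2\theta}\|d_a\|^2$. Add the two lines and use concavity in $\xi$:
\begin{equation}\label{eq:adv}
h_a(\hat u,\xi_a')-h_a(\hat u,\hat\xi_a)\le\tfrac\theta2\big(\|\xi_a-\xi_a'\|^2-\|\xi_a^+-\xi_a'\|^2\big)-\tfrac\theta4\|\hat\xi_a-\xi_a\|^2+\tfrac1\theta\|G_a\|^2 .
\end{equation}
Multiply \eqref{eq:adv} by $2\tau\lambda_a'$, sum over $a$, and add \eqref{eq:eg}. Since $2\tau\Lambda\ell_1^2/\theta\le1/2$,
\[
2\tau E+\tfrac14\|\hat q-q\|^2+\tfrac{\tau\theta}2\sum_a\lambda_a'\|\hat\xi_a-\xi_a\|^2\le V(z')-V^+(z'),
\]
where $E=\ip{M(\hat u)}{\hat u-z'}+\sum_a\lambda_a'h_a(\hat u,\xi_a')-\sum_a\hat\lambda_ah_a(z',\hat\xi_a)$.

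\emph{Comparison with $\mc T$.} The first term of $E$ is at least $\ip{M(z')}{\hat u-z'}+\mu\|\hat u-z'\|^2$. The two sums equal
\[
\mc L(\hat x,\hat y,w')-\mu\ip{\hat\omega-c^w}{w'}\qquad\text{and}\qquad\mc L(x',y',\hat w)-\mu\ip{w'-c^w}{\hat w}.
\]
The terms linear in $\hat\omega$ cancel, because
\[
\ip{w'}{\hat\omega-w'}-\ip{\hat\omega-c^w}{w'}+\ip{w'-c^w}{\hat w}=\ip{w'-c^w}{\hat w-w'} .
\]
Therefore
\[
E\ge\mu\|\hat u-z'\|^2+\mu\ip{z'-c}{\hat z-z'}+\big[\ip{F(x')}{\hat x-x'}+\mc L(\hat x,\hat y,w')-\mc L(x',y',\hat w)\big].
\]
By \eqref{eq:T} for $v\in\mc T(z')$, tested with $\hat z\in\mc Z$, the bracket is at least $\ip{v}{\hat z-z'}$.\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Proposition~\ref{pr:run}:}
Note that $\tau\le1$, and that every step of the run satisfies the hypotheses of Lemma~\ref{le:step}.

\emph{Cost.} We have $T_s\le1024\cdot12^S3^{-s}/\tau$ and $1+\ell_g/\theta_s\le4^sQ$. By Lemma~\ref{le:inner}, a step of stage $s$ costs each agent $O(m\,2^s(s+1)\sqrt Q\log(2Q))$ calls. The series $\sum_s(2/3)^s(s+1)$ converges, which proves (i).

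\emph{The plain phase is bounded.} Its trajectory $(q_k,\xi_k)$ does not depend on $S$, so we regard it as infinite. Put $z_k=(x_k,y_k,w_k)$ with $w_{k,a}=\lambda_{k,a}(1,\xi_{k,a})$. As $\mu=0$, the variable $\omega$ never moves, and we omit its constant contribution from the potential $V_k$. By \eqref{eq:step}, $V_k(z')$ is nonincreasing for every zero $z'$ of $\mc T$.

For the zero $z^\star$ of Proposition~\ref{pr:T} we have $\|\lambda^\star\|\le R_0$ and $\sum_a\lambda_a^\star\le\sqrt{Nm}R_0$. Hence $V_0(z^\star)\le R_0^2+4\rho R_0\le(R_0+2\rho)^2$. Also $\|w_{k,a}-w_a^\star\|\le\sqrt2|\lambda_{k,a}-\lambda_a^\star|+2\lambda_a^\star$. It follows that
\begin{equation}\label{eq:bdd}
\|z_k-z^\star\|\le\sqrt2(R_0+2\rho)+2R_0\le R .
\end{equation}

\emph{The plain phase converges.} Summing \eqref{eq:step} gives $\hat q_k-q_k\to0$. Since $\|q_{k+1}-\hat q_k\|\le\tau\ell\|\hat q_k-q_k\|$, also $q_{k+1}-q_k\to0$. Let $\mc S$ be the set of $a$ with $\hat\xi_{k,a}-\xi_{k,a}\to0$. By \eqref{eq:step}, $\mc S$ contains every $a$ whose multiplier is positive at some zero of $\mc T$. By \eqref{eq:d}, $\hat\xi_a=\proj_{\Xi_i}(\xi_a+(\pi_a-d_a)/\theta)$, so $\|\xi_a^+-\hat\xi_a\|\le\|d_a\|/\theta$. Thus $\xi_{k+1,a}-\xi_{k,a}\to0$ for $a\in\mc S$.

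Take a subsequence $(q_{k_n},\xi_{k_n})\to(\bar q,\bar\xi)$. Because these increments vanish, there are integers $W_n\to\infty$ such that $\hat q_k\to\bar q$, and $\hat\xi_{k,a}\to\bar\xi_a$ for $a\in\mc S$, uniformly over the windows $k_n\le k<k_n+W_n$. Let $\tilde z_n$ be the average of $\hat z_k$ over the $n$-th window, and let $\bar z$ be a cluster point of $(\tilde z_n)$. Its blocks $x$ and $y$ and its multipliers are those of $\bar q$. For any $v\in\mc T(z')$, summing \eqref{eq:step} over a window gives
\[
\ip{v}{\tilde z_n-z'}\le\frac{V_{k_n}(z')}{2\tau W_n}\to0 .
\]
So $\ip{0-v}{\bar z-z'}\ge0$ on the whole graph of $\mc T$. By maximality, $\bar z$ is a zero.

If $\bar\lambda_a>0$, it follows that $a\in\mc S$, and hence $\bar w_a=\bar\lambda_a(1,\bar\xi_a)$. This identity is trivial if $\bar\lambda_a=0$. Therefore $V_{k_n}(\bar z)\to0$. As $V_k(\bar z)$ is nonincreasing, it tends to zero, and so $z_k\to\bar z$.

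\emph{The anchored phase.} Let $z_0^\star$ be the zero of $\mc T_0=\mc T$ nearest to $\bar u_0$. For $s\ge1$, let $z_s^\star$ be the zero of
\[
\mc T_s=\mc T+\mu_s(\mathrm{Id}-c_s)=\mc T_{s-1}+(\mu_s-\mu_{s-1})(\mathrm{Id}-\bar u_{s-1}).
\]
Put $r_s=\|\bar u_s-z_s^\star\|$. By \eqref{eq:firm},
\begin{equation}\label{eq:move}
\|\bar u_{s-1}-z_s^\star\|\le r_{s-1},\qquad\|z_s^\star-z_{s-1}^\star\|\le r_{s-1}.
\end{equation}
Consider the initial state of stage $s$. Take $z'=z_s^\star$ and $\epsilon_a=\|\omega_a-w_a'\|$. Projections are nonexpansive, so $|\lambda_a-\lambda_a'|\le\epsilon_a$ and
\[
\lambda_a\|\xi_a-\xi_a'\|\le\|\omega_a^1-\lambda_a\xi_a'\|\le2\epsilon_a .
\]
Since $\|\xi_a-\xi_a'\|\le2$, we get $\lambda_a'\|\xi_a-\xi_a'\|\le4\epsilon_a$ and $\lambda_a'\|\xi_a-\xi_a'\|^2\le8\epsilon_a$. With \eqref{eq:move}, the initial potential of the stage is thus at most $2r_{s-1}^2+8\cdot16^{-s}\rho\,r_{s-1}$.

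Sum \eqref{eq:step} over the stage with $v=-\mu_s(z_s^\star-c_s)\in\mc T(z_s^\star)$. Jensen's inequality and $\tau_s\mu_sT_s\ge512$ give
\[
1024\,r_s^2\le2r_{s-1}^2+8\cdot16^{-s}\rho\,r_{s-1}.
\]
For $\beta_s=16^sr_s$ this implies
\begin{equation}\label{eq:rec}
\beta_s^2\le\tfrac12\beta_{s-1}(\beta_{s-1}+\rho).
\end{equation}
By \eqref{eq:bdd}, $\beta_0\le R$. As $\rho\le R$, induction gives $\beta_s\le R$ for all $s$.

Now take $z=z_S^\star$ and $v=-\sum_{s=1}^S(\mu_s-\mu_{s-1})(z-\bar u_{s-1})\in\mc T(z)$. By \eqref{eq:move}, $\|z-\bar u_{s-1}\|\le\sum_{t=s}^Sr_{t-1}$. Exchanging the sums gives $\|v\|\le\sum_{t=1}^S\mu_tr_{t-1}$. Therefore
\[
r_S+\|v\|\le12^{-S}\zeta_S,\qquad\text{where}\quad\zeta_S:=12\sum_{t=0}^S(3/4)^t\beta_t\le48R .
\]
Both $z$ and $\bar u_S$ lie within $\sum_{t=0}^Sr_t\le\min\{16R/15,\zeta_S\}$ of $\bar u_0$. Also $\|\bar u_0-z_0\|\le R+R_0\le5R/4$. This proves (ii).

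Finally let $S\to\infty$. Then $\bar u_0=z_{12^S}\to\bar z$, so $\beta_0\to0$. By \eqref{eq:rec}, $\beta_t\to0$ for each fixed $t$. Dominated convergence gives $\zeta_S\to0$, and hence $\bar u_S\to\bar z$. This proves (iii).\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Theorem~\ref{th:main}:}
Below, $C_1,C_2,C_3$ depend only on the listed constants. All runs have $\theta=1$ and thus the same $R\ge4$. Every output satisfies $\omega_a^0\le\|\bar u_S-z_0\|\le3R$, so the cap is doubled only when $\Lambda<6R$. Hence $1\le\Lambda\le12R$ throughout, and at most $\log_2(12R)$ runs are rejected. In particular $1/\tau\le C_1$ in all runs.

Consider the accepted run of level $S$, with reported strategy $x^{(S)}$. Take $z$ and $v$ from Proposition~\ref{pr:run}(ii). If $12^{-S}\zeta_S<1/2$, every multiplier of $z$ is below $\Lambda/2+1/2\le\Lambda$. Proposition~\ref{pr:T}(ii) and the Lipschitz continuity of $\err$ then give
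\begin{equation}\label{eq:err}
\err(x^{(S)})\le C_2\,12^{-S}\zeta_S .
\end{equation}
If $12^{-S}\zeta_S\ge1/2$, then \eqref{eq:err} holds once $C_2\ge2(\bar FD+N\ell_g)$. For the same reason it holds for $S=0$, with $x^{(0)}=x_0$ and $\zeta_0=48R$.

Suppose $\bar x_k=x^{(S)}$. The runs begun so far are at most one accepted run of each level up to $S+1$, and at most $\log_2(12R)$ rejected runs of such levels. By Proposition~\ref{pr:run}(i), $12^S\le k\le C_312^S$, and each agent has made at most $C_312^S$ oracle calls. This proves (iii). With \eqref{eq:err}, it also gives $k\err(\bar x_k)\le C_2C_3\zeta_S\le48C_2C_3R$.

The cap is eventually constant. By Proposition~\ref{pr:run}(iii), $\zeta_S\to0$ and $x^{(S)}$ converges. This completes (ii). The limit has $\err=0$ by continuity, which proves (i).\hfill$\blacksquare$

\medskip\noindent\textit{Proof of Corollary~\ref{co:graph}:}
Take $\kappa^2=2\bar c$, and multiply every $g_{ij}$ by $\alpha=\gamma^{1/4}\le(2\bar c)^{1/4}$. This changes neither $\mc X$ nor the gap. The scaled game has constants $\alpha\ell_g$ and $\alpha\sigma$, so its $\Lambda^\star$ is at most $\bar c^2/\alpha$. Execute $\mathrm{Run}(S,\Lambda,\theta)$ on it with $\Lambda=\theta=2\bar c^2/\alpha$. Then $\ell_1$, $\ell$, $1/\tau$ and $Q$ are $O(1)$, so the run costs $O(12^S)$ rounds and calls per agent. Moreover, $Y$, $R$ and $K$ are $O(\sqrt N/\alpha)$.

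Consider the point $z$ of Proposition~\ref{pr:run}(ii). By Proposition~\ref{pr:T}(ii), its gap is $O(12^{-S}N/\alpha^2)$. Since $\Lambda\ge2\Lambda^\star$, its scaled violation is $O(12^{-S}N/\alpha)$, and so its original violation is $O(12^{-S}N/\alpha^2)$. The original $\err$ is $O(\sqrt N)$-Lipschitz, so passing from $z$ to the output adds $O(12^{-S}N/\alpha)$. The output thus has $\err=O(12^{-S}N/\sqrt\gamma)$. Take the least $S\ge1$ that makes this bound at most $\varepsilon$.\hfill$\blacksquare$

\subsection{Proofs of \S\ref{sec:ex}}

\noindent\textit{Proof of Theorem~\ref{th:low}:}
Let $\bar s\in\R^d$ take its odd coordinates from the mean of the $s_i$ over $\mc I_1$, and its even coordinates from the mean over $\mc I_2$. Then
\[
\varphi(x)=\nu\|A\bar s-b\|-\sum_it_i .
\]
The strategy with all $t_i=0$ and $s_i=\mathbf 1/\sqrt d$ is feasible, so $\gap(x)=\sum_it_i$. Consequently $2\err(x)\ge\nu\|A\bar s-b\|$. The entries of $A\bar s-b$ sum to $\bar s_d-1/\sqrt d$. If $\bar s_d=0$, then $\|A\bar s-b\|\ge1/d$ and $\err(x)\ge\nu/(2d)>\varepsilon$. So coordinate $d$ must be revealed to some agent.

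Suppose $s_i$ and $\delta$ are supported on the first $l$ coordinates. Then so is $\nabla_{s_i}g_i=A_i^\top\delta$, while $\nabla_\delta g_i=A_is_i-b_i$ is supported on the first $l+1$. Coordinates are therefore revealed one at a time, which takes at least $d$ evaluations.

For $l\ge1$, coordinate $l+1$ can first be produced only by an agent that knows coordinate $l$ and owns column $l$ of $A$. Column $l$ is owned by $\mc I_1$ for odd $l$ and by $\mc I_2$ for even $l$. Let $2\le l\le d-1$. Until coordinate $l+1$ appears, agents that do not own column $l-1$ can learn coordinate $l$ only from messages; the costs are decoupled, so no decisions are observed. Hence at least $\eta$ rounds separate the first appearances of coordinates $l$ and $l+1$. In total at least $(d-2)\eta$ rounds are needed, and $d-2\ge\nu/(2\varepsilon)-3\ge\nu/(4\varepsilon)$.\hfill$\blacksquare$

\end{document}
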